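# The Range of the Polynomial Representation Clock in Deep Linear Networks: Finitely Many Weight Decays, Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Gai and Zhang explain grokking by a representation clock that runs in polynomial time. For deep linear networks with cross-entropy loss and weight decay, they obtain this clock by assuming a sharp Kurdyka–Łojasiewicz (KL) tail with exponent $\theta>1/2$. We determine on which sets of decay values such a tail can exist. For every finite dataset and every depth at least three, all critical orbits are nondegenerate outside a finite set of decay values. Gradient flow then converges exponentially from every initialization and at every width. No genericity of the data is needed, and the proof rests on the Ax–Schanuel theorem. A construction shows that this restriction is the only one. Given finitely many decay values $\lambda_j$ and integers $\rho_j\ge3$, one separable three-class dataset in the plane has a sharp tail with exponent $1-1/\rho_j$ at each $\lambda_j$. From an open set of initializations, its stable rank needs time $\Theta(\eta^{-(\rho_j-2)})$ to come within $\eta$ of its limit.

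**Significance Statement:** A network may keep changing long after it has fitted its labels. One proposed reason is that weight decay simplifies it according to a slow power law. In the model where this proposal was made, we show that the power law is real and can be arbitrarily slow. We also show that no dataset sustains it over an interval of weight decay values.

## 1 Introduction

In grokking, test performance improves long after the training labels have been fitted [17]. Tan, Gai and Zhang [20] describe this delay with two stopping times. A classifier clock records the fitting of the labels, and a representation clock records when a structural statistic, such as stable rank, settles.

Their slow clock depends on a hypothesis. They assume that at late times the gradient norm is comparable to $\Delta^\theta$, where $\Delta$ is the regularized energy gap and $1/2<\theta<1$. A statistic comparable to $\Delta$ then needs time $\Theta(\eta^{-(2\theta-1)})$ to reach precision $\eta$ [20, Assumption 4.5 and Theorem 4.9]. They do not derive the exponent from the data. The natural improvement would be a class of datasets on which the hypothesis holds throughout a range of decay values, such as the range swept in their experiments.

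Our first result shows that there is no such class, and not even one such dataset. Perturbing the data would not prove this, because the datasets studied in grokking are highly symmetric, and symmetry can keep a critical point degenerate as a parameter moves. This does happen for other convex losses. For cross-entropy it is excluded by the transcendence of the exponential function.

Our second result is the matching lower bound. Any finite set of decay values can carry polynomial clocks of any prescribed orders. The time exponent $2\theta-1$ in [20] is always below one, whereas the time exponent of stable rank can be any positive integer.

### 1.1 Main Findings and Scope

Theorem 3.4 proves that the exceptional set of decay values is finite, and Corollary 3.5 gives a logarithmic representation clock outside it. Theorem 4.2 constructs the polynomial clocks. Corollary 5.1 combines the two directions. The results cover both the layerwise objective and the end-to-end Schatten energy of [20], and they assume nothing about the late-time trajectory.

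### 1.2 Related Work

*KL exponents of linear networks.* The closest result is due to Chen, Jiang and Wang [5]. For the regularized loss $\|W_L\cdots W_1-Y\|^2$ and sufficiently wide layers, they prove an error bound outside an explicit finite set of regularization strengths, and show that it fails on that set. Their proof uses a closed form for the critical points, which is unavailable for cross-entropy with arbitrary inputs. Without regularization, Josz and Ouyang [9] compute KL exponents using symmetry, and Elhishi, Roux and d'Aspremont [8] prove the sharp worst-case exponent $1-1/(2L)$ for deep matrix factorization. In our setting the exponents approach $1$ for a fixed architecture.

*Regularization and nondegeneracy.* Mehta et al. [15] and Bottman, Cooper and Lerario [3] obtain nondegeneracy by giving every weight its own generic decay coefficient. The latter ask which losses become Morse under ordinary weight decay for all but finitely many coefficients. They observe that rotations of the hidden layers prevent this in linear networks. Theorem 3.4 shows that, for cross-entropy and depth at least three, these rotations are the only obstruction.

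*Delays caused by weight decay.* Several analyses obtain grokking on a time scale of order $1/\lambda$ as $\lambda\to0$ [4, 11, 14, 22]. Kim [12] also computes terminal relaxation rates for squared loss. We hold $\lambda$ fixed and ask whether the terminal rate can vanish.

### 1.3 Assumptions, Limitations, and Roadmap

Throughout, $L\ge3$, which corresponds to the range $p=2/L<1$ studied in [20]. We treat linear networks in continuous time. The rates are asymptotic, and their constants depend on the data and on $\lambda$. The constructed datasets are finely tuned and contain inputs of very different norms. Their slow limits are not claimed to be global minimizers.

Section 2 fixes notation and states the external results we use. Section 3 gives the finiteness theorem, Section 4 gives the construction, and Section 5 combines them. Complete proofs are in Appendices A and B.

## 2 Preliminaries

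### 2.1 The Model and the Representation Clock

A dataset consists of $M$ pairs $(x_a,y_a)\in\mathbb R^d\times\{1,\dots,K\}$, with repetitions allowed. For $A\in\mathbb R^{K\times d}$, let $\Gamma(A)$ be the vector of logit gaps $\Gamma_{a,m}(A)=(Ax_a)_{y_a}-(Ax_a)_m$, $m\ne y_a$. The loss is
$$\mathcal L(A)=\frac1M\sum_a\log\Big(1+\sum_{m\ne y_a}e^{-\Gamma_{a,m}(A)}\Big).$$
A network $W=(W_1,\dots,W_L)$ has hidden widths $n_1,\dots,n_{L-1}$ and product $\pi(W)=W_L\cdots W_1$. All norms are Euclidean or Frobenius. With $p=2/L$ and singular values $s_i(A)$, put
$$F_\lambda(W)=\mathcal L(\pi(W))+\frac\lambda2\|W\|^2,\qquad \mathcal E_\lambda(A)=\mathcal L(A)+\frac\lambda p\sum_i s_i(A)^p.$$
The Schatten coefficient of [20] is our $\lambda/p$. The variational formula for the Schatten quasi-norm gives $F_\lambda\ge\mathcal E_\lambda\circ\pi$ [19].

The *layerwise flow* is $\dot W=-\nabla F_\lambda(W)$. The *end-to-end flow* is the limiting-subgradient flow of $\mathcal E_\lambda$. Its gradient norm means the norm of the smallest limiting subgradient $\partial^0\mathcal E_\lambda$. In both cases $A(t)$ denotes the end-to-end map, and $\Delta(t)$ denotes the objective minus its limit. For a structural gap $\mathcal S\ge0$, the representation clock is
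$$T_{\rm rep}(\eta)=\inf\{t:\mathcal S(A(t))\le\eta\}.$$

**Definition 2.1 (Slow decay value).** A convergent trajectory has a *sharp KL tail with exponent $\theta$* if, for all large $t$, $\Delta(t)>0$ and the gradient norm lies between two positive multiples of $\Delta(t)^\theta$. A value $\lambda>0$ is *slow* for a dataset if some trajectory of either flow, at some widths, has such a tail with $\theta\in(1/2,1)$.

### 2.2 Balanced Factorizations and Nondegeneracy

The group $\mathcal O=\prod_l O(n_l)$ acts by $W_l\mapsto Q_lW_lQ_{l-1}^{-1}$, with $Q_0=I$ and $Q_L=I$. It preserves $\pi$ and $F_\lambda$. Let $T_W$ be the tangent space to the orbit of $W$. At a critical point, $T_W\subseteq\ker\nabla^2F_\lambda(W)$. We call the point *nondegenerate* if equality holds.

A network is *balanced* if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l$. The balanced factorizations of a matrix with compact SVD $U\Sigma V^\top$ form one orbit (see [1] and Appendix A.1). This orbit contains the *normal form*
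$$W_1=\begin{pmatrix}\Sigma^{1/L}V^\top\\0\end{pmatrix},\qquad W_l=\begin{pmatrix}\Sigma^{1/L}&0\\0&0\end{pmatrix}\ (1<l<L),\qquad W_L=\begin{pmatrix}U\Sigma^{1/L}&0\end{pmatrix},\tag{2.1}$$
and $F_\lambda=\mathcal E_\lambda\circ\pi$ on it. We call a network *narrow* if every hidden width equals the rank $r\ge1$ of its product.

### 2.3 External Results

**Ax–Schanuel theorem** [2]. Let $\gamma_1,\dots,\gamma_n$, $n\ge1$, be real-analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(\gamma_1,\dots,\gamma_n,e^{\gamma_1},\dots,e^{\gamma_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

**O-minimality** [6, 7, 21]. Consider sets definable in the real field with exponentiation. An infinite definable subset of $\mathbb R$ contains an interval. A definable surjection has a definable section. A definable map on an interval is analytic on a subinterval. The finite members of a definable family have bounded cardinality.

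**Averaging sets** [18]. Let $\mu$ be a probability measure with full support on a compact interval, and let $\Phi$ be a continuous map from that interval to $\mathbb R^k$. Then $\int\Phi\,d\mu=\frac1n\sum_{i=1}^n\Phi(\alpha_i)$ for some $n$ and some points $\alpha_i$ of the interval.

We also use standard facts about a finitely generated field extension $k\subseteq k'$ in characteristic zero. The derivations of $k'$ that vanish on $k$ form a $k'$-vector space $\operatorname{Der}_k(k')$ of dimension $\operatorname{trdeg}_k k'$. They vanish on every element algebraic over $k$. Every derivation of $k$ extends to $k'$.

## 3 Logarithmic Representation Clock: Nondegeneracy Outside a Finite Set

The argument separates the decay value from the softmax probabilities and then compares two statements about their algebraic dependence.

### 3.1 Setup and Rescaling

For a positive vector $Y=(Y_{a,m})$, define the rational functions
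$$q_{a,m}(Y)=\frac{Y_{a,m}}{M(1+\sum_{m'}Y_{a,m'})},\qquad S(Y)=\frac{\partial q}{\partial\log Y},\qquad G(Y)=\Gamma^*q(Y).$$
The matrix $S$ is symmetric positive definite, since its blocks are softmax covariances with one class omitted, divided by $M$. At $Y=e^{-\Gamma(A)}$ we have $\nabla\mathcal L=-G$ and $\nabla^2\mathcal L=\Gamma^*S\Gamma$.

Let $\mathcal A=\operatorname{range}\Gamma^*$. It consists of the matrices whose columns are orthogonal to the all-ones vector and whose rows lie in the span of the inputs. The map $\Gamma$ is injective on $\mathcal A$.

Rescale by
$$w=\lambda^{-1/(L-2)}W,\qquad \hat A=\pi(w),\qquad \tau=\lambda^{L/(L-2)},$$
so that $\pi(W)=\tau\hat A$. Since $\pi$ is homogeneous of degree $L$, the network $W$ is critical exactly when $Y=e^{-\tau\Gamma(\hat A)}$ satisfies
$$w=d\pi_w^*\,G(Y).\tag{3.1}$$
With $J=\Gamma\circ d\pi_w$, the Hessian is
$$\nabla^2F_\lambda(W)=\lambda(\tau P+B),\qquad P=J^\top S(Y)J,\qquad B=I-\nabla_w^2\langle G(Y),\pi(w)\rangle.\tag{3.2}$$
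Here $Y$ is held fixed in the last derivative. Equation (3.1) and the matrices $P,B$ are rational in $(Y,w)$ and do not contain $\tau$.

### 3.2 Algebraic and Transcendental Dependence

The first lemma removes the widths from the problem.

**Lemma 3.1 (Unused neurons).** *A critical point with zero product is nondegenerate. At a critical point in normal form with rank $r\ge1$, the Hessian is the direct sum of the Hessian of the corresponding narrow network and a positive semidefinite form of nullity $\sum_l r(n_l-r)$. The dimension of $\ker\nabla^2F_\lambda/T_W$ is the same for the two networks.*

*Proof.* See Appendix A.2.

The second lemma treats $\tau$ as a free variable.

**Lemma 3.2 (Degeneracy is an algebraic condition on $\tau$).** *Let $Y>0$ be arbitrary and let $w$ be a narrow solution of (3.1). Then $\ker P\cap\ker B=T_w$. Moreover, $\ker(\tau P+B)=T_w$ for all but finitely many real $\tau$.*

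*Proof.* See Appendix A.3.

The third lemma is the main step.

**Lemma 3.3 (Transcendence of the decay value).** *Let $\lambda\mapsto W(\lambda)$ be an analytic curve on an interval, where $W(\lambda)$ is a critical point of $F_\lambda$ with nonzero product. Then the function $\tau$ is transcendental over the field $\mathbb R(Y,\hat A)$ generated by the entries of $Y(\lambda)$ and $\hat A(\lambda)$.*

**Proof idea.** If $\tau$ were algebraic, Ax–Schanuel would provide many derivations that fix $Y$ and move $\hat A$. The symmetry of $B$ confines their directions to a space that depends only on $Y$, and a dimension count shows that they fill it. One of them therefore moves $\hat A$ along a straight line. But (3.1) allows only finitely many values of $\|\hat A\|$ for a given $Y$, and a sphere contains no line. The full argument is in Appendix A.4. ∎

### 3.3 The Finite Exceptional Set

**Theorem 3.4 (Finitely many exceptional decay values).** *For every dataset and every $L\ge3$ there is a finite set $\Lambda\subset(0,\infty)$ with the following property. For every positive $\lambda\notin\Lambda$ and all hidden widths, every critical point of $F_\lambda$ is nondegenerate. The size of $\Lambda$ is bounded in terms of $M,K,d,L$.*

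**Proof idea.** Infinitely many exceptional values would give an analytic curve of degenerate critical points. Along this curve, $\tau$ is algebraic over $\mathbb R(Y,\hat A)$ by Lemma 3.2 and transcendental by Lemma 3.3. See Appendix A.5. ∎

**Corollary 3.5 (Logarithmic representation clock).** *Let $\lambda>0$ lie outside $\Lambda$.*

1. *For any widths there is $c>0$ such that every layerwise trajectory has a limit $W_\star$, and $\|W(t)-W_\star\|=O(e^{-ct})$. Hence $T_{\rm rep}(\eta)=O(\log(1/\eta))$ whenever $\mathcal S(A)=O(\|A-\pi(W_\star)\|^h)$ for some $h>0$.*
2. *Every matrix $A_\star$ has a neighborhood on which $|\mathcal E_\lambda(A)-\mathcal E_\lambda(A_\star)|\le C\|\partial^0\mathcal E_\lambda(A)\|^2$ for some constant $C$.*
3. *The value $\lambda$ is not slow.*

*Proof.* See Appendix A.6.

*Interpretation.* Part 1 covers the energy gap, the Schatten gap and the trailing singular values. It also covers the stable-rank gap when the limit is nonzero. Part 2 rules out a tail with $\theta>1/2$ on every spectral stratum.

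*The role of cross-entropy.* Convexity and analyticity of the loss are not enough. Consider $\frac12\|A-I\|^2$ on $2\times2$ matrices. For every small $\lambda$, the equation $1-s=\lambda s^{p-1}$ has a positive root, and $svv^\top$ is critical for every unit vector $v$. Now add $A_{12}^4+A_{21}^4$, which keeps the loss strongly convex. Along $v=(\cos u,\sin u)$ the energy gap has order $u^4$ and the gradient is $O(|u|^3)$. For this loss, part 2 fails at every small $\lambda$.

## 4 Polynomial Representation Clock: Any Order at Prescribed Decay Values

We now construct data whose loss cancels the Schatten penalty to high order along one singular direction.

### 4.1 A Three-Class Dataset

Call the classes $0,+,-$, and put
$$u_0=\tfrac1{\sqrt3}(1,1,1),\qquad u_1=\tfrac1{\sqrt6}(2,-1,-1),\qquad u_2=\tfrac1{\sqrt2}(0,1,-1).$$
Given $\alpha_1,\dots,\alpha_n,\beta>0$, take two copies of each sample $(\sqrt{2/3}\,\alpha_ie_1,\,0)$. Add $n$ copies each of $(\sqrt2\beta e_2,\,+)$ and $(-\sqrt2\beta e_2,\,-)$.

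For $s,\bar s>0$, the matrix $A(s,\bar s)=s\,u_1e_1^\top+\bar s\,u_2e_2^\top$ classifies every sample correctly. Its energy is $\mathcal E_\lambda(A(s,\bar s))=f_\lambda(s)+g_\lambda(\bar s)$, where
$$f_\lambda(s)=\frac1{2n}\sum_i\varphi(\alpha_is)+\frac\lambda ps^p,\qquad g_\lambda(\bar s)=\frac12\chi(\beta\bar s)+\frac\lambda p\bar s^p,$$
with $\varphi(x)=\log(1+2e^{-x})$ and $\chi(x)=\log(1+e^{-x}+e^{-2x})$.

### 4.2 Cancelling the Penalty

**Lemma 4.1 (Prescribed flat points).** *Let $\lambda_1,\dots,\lambda_N>0$, let $\rho_1,\dots,\rho_N\ge3$ be integers, and let $\varepsilon>0$. There are $\alpha_1,\dots,\alpha_n>0$, points $s_j\in(0,\varepsilon)$ and constants $c_j>0$ such that*
$$f_{\lambda_j}(s)=f_{\lambda_j}(s_j)+c_j(s-s_j)^{\rho_j}+O(|s-s_j|^{\rho_j+1})\qquad(1\le j\le N).$$

**Proof idea.** Inputs distributed with density proportional to $\alpha^{-1-p}$ would make the loss a constant minus a multiple of $s^p$. We use a truncated copy of this density for each $\lambda_j$, on well separated scales. A small correction sets the derivatives exactly, and an averaging set replaces the density by finitely many inputs. See Appendix B.1. ∎

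### 4.3 The Lower Bound

Write $\operatorname{srank}(A)=\|A\|^2/\|A\|_{\rm op}^2$. Let $\operatorname{dis}(A,A')$ be the probability that $A$ and $A'$ predict different classes on a standard Gaussian input.

**Theorem 4.2 (Prescribed polynomial clocks).** *Let $L\ge3$, let $\lambda_1,\dots,\lambda_N>0$, and let $\rho_1,\dots,\rho_N\ge3$ be integers. There is one linearly separable three-class dataset in $\mathbb R^2$ with the following property.*

*Fix $j$, put $\lambda=\lambda_j$ and $\rho=\rho_j$, and let all hidden widths be at least two. There is a rank-two matrix $A_\star$ such that each of the two flows has a nonempty open set of initializations from which:*

1. *$A(t)\to A_\star$, and the training error is zero at all times;*
2. *the trajectory has a sharp KL tail with exponent $1-1/\rho$, and $\Delta(t)=\Theta(t^{-\rho/(\rho-2)})$;*
3. *each of the gaps*
$$\operatorname{srank}A(t)-\operatorname{srank}A_\star,\qquad \sum_i\big(s_i(A(t))^p-s_i(A_\star)^p\big),\qquad \operatorname{dis}(A(t),A_\star)$$
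*is positive, has order $t^{-1/(\rho-2)}$, and has clock $T_{\rm rep}(\eta)=\Theta(\eta^{-(\rho-2)})$.*

*If $\rho$ is even, then $A_\star$ is a strict local minimizer of $\mathcal E_\lambda$.*

**Proof idea.** Take $A_\star=A(s_j,\bar s_j)$, where $\bar s_j$ is a nondegenerate minimum of $g_{\lambda_j}$. Varying $s$ traces an invariant line for each flow. If $s_j$ is small, the Hessian is positive in all remaining directions, apart from the hidden rotations. Nearby trajectories then follow the scalar dynamics on that line. See Appendices B.2 and B.3. ∎

*Interpretation.* Part 2 realizes the hypothesis of [20] along trajectories, with exponents arbitrarily close to $1$. Part 3 goes beyond its conclusion. The structural gaps here have order $\Delta^{1/\rho}$, so their time exponent is $\rho-2$ rather than $(\rho-2)/\rho$. Predictions on unseen inputs settle on this slower clock too.

## 5 From the Two Bounds to the Range of the Mechanism

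**Corollary 5.1 (Exact range).** *Fix $L\ge3$ and a set $\Lambda_0\subset(0,\infty)$. There is a dataset for which every element of $\Lambda_0$ is slow if and only if $\Lambda_0$ is finite.*

*Proof.* Necessity is Corollary 3.5, and sufficiency is Theorem 4.2. ∎

*Connection to grokking.* Suppose that the data are fixed and $\lambda$ is drawn from any distribution without atoms. With probability one, the terminal representation clock is at most logarithmic from every initialization. Long plateaus remain possible. By continuous dependence on parameters, a run with $\lambda$ close enough to $\lambda_j$ follows the power law of Theorem 4.2 over any prescribed finite window. Outside $\Lambda$, however, such a power law is a transient.

## 6 Conclusion and Discussion

The polynomial representation clock can be made arbitrarily slow, and it can be placed at any finite set of decay values. On no dataset can it be extended to infinitely many values. Within the deep linear model, an account of grokking that holds across an interval of decay values must therefore rest on transients or on small exponential rates.

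Our proof gives no explicit lower bound on the exponential rate in terms of the distance from $\lambda$ to $\Lambda$. We also do not classify the exponents other than $1-1/\rho$ that can occur on $\Lambda$. Finally, Lemmas 3.2 and 3.3 use the structure of a matrix product, and we make no claim for ReLU networks.

## Appendix A. Logarithmic-Clock Proofs

### A.1 Critical Points in Normal Form

Let $W$ be balanced. Rotate the first hidden layer so that $W_1$ consists of $DV^\top$ followed by zero rows, where $D$ is positive diagonal and $V^\top V=I$. Then $W_2^\top W_2=\operatorname{diag}(D^2,0)$, so a rotation of the second layer gives $W_2=\operatorname{diag}(D,0)$. Continuing gives (2.1) with $\Sigma=D^L$. Two compact SVDs with the same $\Sigma$ differ by an orthogonal matrix commuting with $\Sigma$, which can be absorbed into $\mathcal O$. Thus the balanced factorizations of a matrix form one orbit.

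Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. Suppose that $\lambda W=d\pi_W^*G$ for some $\lambda>0$ and $G\in\mathcal A$. This covers critical points and, with $\lambda=1$, all solutions of (3.1). Layer by layer, it says
$$\lambda W_l=W_{L:l+1}^\top GW_{l-1:1}^\top.$$
Both $\lambda W_{l+1}^\top W_{l+1}$ and $\lambda W_lW_l^\top$ equal $W_{L:l+1}^\top GW_{l:1}^\top$, so $W$ is balanced. In normal form, the equations for $l=L$ and $l=1$ become
$$GV=\lambda U\Sigma^{p-1},\qquad G^\top U=\lambda V\Sigma^{p-1}.\tag{A.1}$$
It follows that $\pi(W)\in\mathcal A$ and $\langle G,\pi(W)\rangle=\lambda\sum_is_i^p$. Also, $\lambda s_i^{p-1}$ is a singular value of $G$ for every nonzero $s_i$.

### A.2 Proof of Lemma 3.1

A balanced network with zero product is zero. Its Hessian is $\lambda I$, because $L\ge3$.

Now let $r\ge1$. Call the first $r$ coordinates of each hidden layer *used*, along with all input and output coordinates. Split a perturbation into blocks accordingly. Let $X_l$ be the block from the used part of layer $l-1$ to the unused part of layer $l$. Let $X_l'$ be the block from the unused part of layer $l$ to the used part of layer $l+1$.

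The unperturbed matrices neither read nor write unused coordinates. To second order, $\pi$ therefore contains only the terms of the narrow network and the products $X_l'X_l$. So the Hessian form is the direct sum of the narrow form, $\lambda$ times the squared norms of the unused-to-unused blocks, and the forms
$$\lambda\|X_l\|^2+\lambda\|X_l'\|^2-2\langle C_l,X_l'X_l\rangle\qquad(1\le l\le L-1).$$
Here $C_l=W_{L:l+2}^\top GW_{l-1:1}^\top$ is computed in the narrow network. By (A.1), $C_1=\lambda V^\top$, $C_l=\lambda I$ for $1<l<L-1$, and $C_{L-1}=\lambda U$. The corresponding forms are
$$\lambda\|X_1-X_1'^\top V^\top\|^2,\qquad \lambda\|X_l-X_l'^\top\|^2,\qquad \lambda\|X_{L-1}'-UX_{L-1}^\top\|^2.$$
The form with index $l$ has nullity $r(n_l-r)$. The stabilizer of $W$ is $\prod_lO(n_l-r)$, so
$$\dim T_W=\sum_l\Big[\binom r2+r(n_l-r)\Big].$$
The unused neurons thus add the same amount to the nullity and to the orbit dimension. ∎

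### A.3 Proof of Lemma 3.2

Put $\Phi(w)=\frac12\|w\|^2-\langle G,\pi(w)\rangle$. This function is $\mathcal O$-invariant, $w$ is a critical point of it, and $B=\nabla^2\Phi(w)$. Since $\pi$ is also invariant, $T_w\subseteq\ker P\cap\ker B$.

Conversely, suppose that $Pv=Bv=0$. Differentiating the first and last layer equations with $G$ fixed shows that the rows of $v_1$ lie in the row space of $G$, and the columns of $v_L$ lie in its column space. The same holds for $w_1$ and $w_L$. Hence $d\pi_w(v)\in\mathcal A$. Since $S$ is positive definite, $Pv=0$ gives $\Gamma(d\pi_w(v))=0$. Therefore $d\pi_w(v)=0$.

For $r\times r$ matrices $X_1,\dots,X_{L-1}$, put $(X\cdot w)_l=X_lw_l-w_lX_{l-1}$, with $X_0=0$ and $X_L=0$. All factors have rank $r$, so $X\mapsto X\cdot w$ is injective. Its image lies in $\ker d\pi_w$. The parameter space has dimension $r(K+d)+(L-2)r^2$. The range of $d\pi_w$ is the tangent space to the rank-$r$ matrices, of dimension $r(K+d-r)$. So the kernel has dimension $(L-1)r^2$, and $v=X\cdot w$ for some $X$.

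The skew-symmetric part of $X$ contributes an element of $T_w$. After subtracting it, we may assume that every $X_l$ is symmetric. Then $X$ acts self-adjointly on parameter space, and $\pi$ is constant along $e^{tX}\cdot w$. The Kempf–Ness convexity computation [10] gives
$$0=\langle v,Bv\rangle=\frac{d^2}{dt^2}\Big|_{t=0}\frac12\|e^{tX}\cdot w\|^2=2\|v\|^2.$$
This proves the first claim.

Now restrict $P$ and $B$ to $T_w^\perp$. Suppose that $(iP+B)v=0$ for a complex vector $v$. The imaginary part of $v^*(iP+B)v$ gives $v^*Pv=0$. Since $P\succeq0$, we get $Pv=0$, then $Bv=0$, and so $v=0$. The polynomial $\det(\tau P+B)$ is therefore nonzero at $\tau=i$, and it has finitely many roots. ∎

### A.4 Proof of Lemma 3.3

We first record an elementary fact.

**Lemma A.1.** *Let $Z\subseteq\mathbb R^k\times\mathbb R$ be semialgebraic, with finite fibers over $\mathbb R^k$. If $(u(\lambda),v(\lambda))$ is an analytic curve in $Z$, then $v$ is algebraic over $\mathbb R(u)$.*

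*Proof.* Membership in $Z$ is determined by the signs of finitely many polynomials $h_i$. Choose $\lambda_1$ at which every function $h_i(u,v)$ that is not identically zero is nonzero. Suppose that $v$ is transcendental. Then, for each remaining $i$, all coefficients of $h_i(u,\cdot)$ vanish identically. So all the signs at $(u(\lambda_1),v')$ are constant for $v'$ near $v(\lambda_1)$. This gives an infinite fiber. ∎

We work in the fraction field of the real-analytic functions on the given interval. Put
$$z=\Gamma(\hat A),\qquad \gamma=\tau z,\qquad Y=e^{-\gamma},\qquad k_0=\mathbb R(Y),\qquad k_1=k_0(\hat A).$$
Since $\hat A\in\mathcal A$, it is a fixed real-linear function of $z$. In particular $k_1=k_0(z)$. Suppose, for a contradiction, that $\tau$ is algebraic over $k_1$.

*Step 1: transcendence degree.* Let $\mathcal R$ be the lattice of integer vectors $\nu$ for which $\langle\nu,\gamma\rangle$ is constant. Let $\mathcal V=\mathcal R^\perp$ and $n=\dim\mathcal V$. Then $n$ is the $\mathbb Q$-dimension of the span of the coordinates of $\gamma$ modulo constants.

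If $n=0$, then $\pi(W)$ and $G$ are constant, which contradicts $\langle G,\pi(W)\rangle=\lambda\sum_i s_i^p$. So $n\ge1$. The entries of $\gamma$ are algebraic over $k_1$, and Ax–Schanuel gives
$$\operatorname{trdeg}_{\mathbb R}k_1\ge n+1.\tag{A.2}$$
Fix $\lambda_0$ and put $\mathcal V'=\mathcal V+\mathbb R\gamma(\lambda_0)$. This real vector space has dimension at most $n+1$. It contains every $\gamma(\lambda)$, and hence every $z(\lambda)$.

*Step 2: a space defined over $k_0$.* For $E\in\operatorname{Der}_{\mathbb R}(k_0)$, let $\xi_E$ be the vector with entries $E(Y_{a,m})/Y_{a,m}$. The chain rule gives $Eq=S\xi_E$. For $\nu\in\mathcal R$ the monomial $Y^\nu$ is constant, so $\langle\nu,\xi_E\rangle=0$. The map $E\mapsto\xi_E$ is linear and injective. Its image is therefore a subspace of $\mathcal V\otimes k_0$ of dimension $e=\operatorname{trdeg}_{\mathbb R}k_0$, and in particular $e\le n$.

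Define
$$\mathcal N=\{v\in\mathcal V'\otimes k_0:\ \langle v,S\xi_E\rangle=0\text{ for all }E\}.$$
The matrix $S$ has entries in $k_0$ and is positive definite at every $\lambda$. Its bilinear form is thus nondegenerate on $\mathcal V'\otimes k_0$, and
$$\dim_{k_0}\mathcal N\le n+1-e.\tag{A.3}$$

*Step 3: derivations that fix $Y$.* Let $D\in\operatorname{Der}_{k_0}(k_1)$ and $E\in\operatorname{Der}_{\mathbb R}(k_0)$. Extend both to $k_1(w)$. Applying them to the polynomial identity $w=d\pi_w^*\Gamma^*q$ gives
$$B\,Dw=0,\qquad B\,Ew=J^\top Eq.$$
Also $Dz=J\,Dw$. Since $B$ is symmetric,
$$\langle Dz,S\xi_E\rangle=\langle Dw,J^\top Eq\rangle=\langle B\,Dw,Ew\rangle=0.$$
The real-linear equations that define $\mathcal V'$ hold for $z$, and hence for $Dz$. So $D\mapsto Dz$ is a $k_1$-linear map from $\operatorname{Der}_{k_0}(k_1)$ to $\mathcal N\otimes_{k_0}k_1$.

This map is injective because $k_1=k_0(z)$. By (A.2), its domain has dimension at least $n+1-e\ge1$. By (A.3), it is bijective and $\mathcal N\ne0$.

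*Step 4: a line in a sphere.* Choose $D$ such that $Dz$ is a nonzero element of $\mathcal N$ itself. Then $D\hat A$ is nonzero and has entries in $k_0$. Consequently $D^2\hat A=0$. (This step is modeled on the linearity of contact loci in projective duality [16].)

The set of pairs $(Y,\|\pi(w)\|^2)$, over all real solutions of (3.1) with $Y>0$, is semialgebraic. Its fibers over $Y$ are finite. Indeed, by (A.1), each nonzero singular value of $\pi(w)$ is the $1/(p-1)$ power of a singular value of $G(Y)$. By Lemma A.1, $\|\hat A\|^2$ is algebraic over $k_0$, so $D\|\hat A\|^2=0$. Applying $D$ again gives
$$0=D^2\|\hat A\|^2=2\|D\hat A\|^2.$$
A sum of squares of real functions vanishes only if every term does. Thus $D\hat A=0$, a contradiction. ∎

### A.5 Proof of Theorem 3.4

For $1\le r\le\min(K,d)$, let $\Lambda_r$ be the set of $\lambda>0$ for which $F_\lambda$ has a degenerate narrow critical point of rank $r$. By Lemma 3.1 we may take $\Lambda=\bigcup_r\Lambda_r$. These sets are definable in the real exponential field, uniformly in the data. It suffices to prove that each is finite, since o-minimality then gives the uniform bound.

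Suppose that $\Lambda_r$ is infinite. By o-minimality there is an analytic curve $\lambda\mapsto W(\lambda)$ of degenerate narrow critical points on some interval.

Let $Z$ be the set of triples $(Y,\hat A,\tau)$ with $Y>0$ for which some narrow solution $w$ of (3.1), of rank $r$, satisfies
$$\pi(w)=\hat A,\qquad \dim\ker(\tau P+B)>(L-1)\binom r2.$$
We do not impose the relation $Y=e^{-\tau\Gamma(\hat A)}$, so $Z$ is semialgebraic.

For fixed $(Y,\hat A)$, all admissible $w$ lie in one orbit by Appendix A.1, and their matrices $\tau P+B$ are orthogonally conjugate. By Lemma 3.2, the fiber of $Z$ over $(Y,\hat A)$ is finite. The curve lies in $Z$, so Lemma A.1 makes $\tau$ algebraic over $\mathbb R(Y,\hat A)$. This contradicts Lemma 3.3. ∎

### A.6 Proof of Corollary 3.5

*Part 1.* At a critical point with product $A$, Euler's identity and convexity give
$$\lambda\|W\|^2=L\langle G,A\rangle\le L\big(\mathcal L(0)-\mathcal L(A)\big)\le L\log K.$$
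So the critical set is compact. At small distance $\delta$ from a nondegenerate orbit through $W_\star$, Taylor's formula gives $\|\nabla F_\lambda\|\ge c\delta$ and $|F_\lambda-F_\lambda(W_\star)|\le C\delta^2$. The critical orbits are therefore isolated, hence finite in number, and near each of them
$$|F_\lambda(W)-F_\lambda(W_\star)|\le C'\|\nabla F_\lambda(W)\|^2.\tag{A.4}$$

Every trajectory is bounded, because $F_\lambda$ is coercive. Its limit set is connected and consists of critical points, so it lies in one orbit. By (A.4), eventually $\dot\Delta\le-\Delta/C'$. By Cauchy–Schwarz, the length of the trajectory over $[t,t+1]$ is at most $\Delta(t)^{1/2}$. Summing these lengths proves exponential convergence.

*Part 2.* Let $\operatorname{grad}\mathcal E_\lambda(A)$ be the gradient of $\mathcal E_\lambda$ on the manifold of matrices with the same rank as $A$. It is the tangential part of $\nabla\mathcal L(A)+\lambda U\Sigma^{p-1}V^\top$. Every Fréchet subgradient at $A$ has this tangential part. So does every limiting subgradient, since $\operatorname{grad}\mathcal E_\lambda$ is continuous at fixed rank and diverges along higher-rank matrices tending to $A$. Hence $\|\operatorname{grad}\mathcal E_\lambda\|\le\|\partial^0\mathcal E_\lambda\|$.

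Take all widths equal to $d$, and let $W_A$ be a normal form of $A$. The range of $d\pi_{W_A}$ is tangent to the fixed-rank manifold, and $d\pi_{W_A}^*(U\Sigma^{p-1}V^\top)=W_A$. Therefore
$$F_\lambda(W_A)=\mathcal E_\lambda(A),\qquad \nabla F_\lambda(W_A)=d\pi_{W_A}^*\operatorname{grad}\mathcal E_\lambda(A).\tag{A.5}$$
As $A\to A_\star$, the networks $W_A$ stay bounded and approach the orbit of balanced factorizations of $A_\star$. Inequality (A.4) holds near this orbit, trivially so if it is not critical. Combining it with (A.5) proves part 2.

*Part 3.* By (A.4) or part 2, a sharp tail would give $\Delta\le C\Delta^{2\theta}$ with $0<\Delta\to0$. This is impossible for $\theta>1/2$. ∎

## Appendix B. Polynomial-Clock Proofs

### B.1 Proof of Lemma 4.1

Let $\kappa=\max_j\rho_j$, and put $\psi_k(x)=x^k\varphi^{(k)}(x)$ for $1\le k\le\kappa$. Each $\psi_k$ is $O(x)$ at zero and is asymptotic to $2(-x)^ke^{-x}$ at infinity. Since $0<p<1$, we can define $c_0>0$ by
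$$c_0\int_0^\infty(\varphi(0)-\varphi(x))\,x^{-1-p}dx=1.$$
Replacing $\varphi(x)$ by $\varphi(sx)$ multiplies this integral by $s^p$. Differentiating $k$ times at $s=1$ gives
$$c_0\int_0^\infty\psi_k(x)\,x^{-1-p}dx=-(p)_k,\qquad (p)_k=p(p-1)\cdots(p-k+1).\tag{B.1}$$

Let $R$ be large and put $s_j=R^{-2j}$. For a probability measure $\mu$, define
$$m_{jk}(\mu)=\frac{s_j^{-p}}2\int\psi_k(\alpha s_j)\,d\mu(\alpha)+\frac{\lambda_j}p(p)_k.$$
If $\mu$ is the empirical measure of the $\alpha_i$, then $m_{jk}(\mu)=s_j^{k-p}f_{\lambda_j}^{(k)}(s_j)$. It therefore suffices to arrange that
$$m_{jk}(\mu)=R^{-1}\mathbf 1_{\{k=\rho_j\}}\qquad(j\le N,\ k\le\kappa).\tag{B.2}$$

*An approximate solution.* Give $\mu_0$ the density $2c_0(\lambda_j/p)\alpha^{-1-p}$ on $[R^{2j-1},R^{2j+1})$, for $j=1,\dots,N$. These pieces have total mass $O(R^{-p})$. Spread the remaining mass uniformly on $[R^{2N+1},2R^{2N+1}]$.

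The uniform piece contributes at most $R^{2Np}\sup_{x\ge R}|\psi_k(x)|=o(1)$ to $m_{jk}$ in absolute value. After the substitution $x=\alpha s_j$, the other pieces contribute
$$\frac{c_0}p\int_0^\infty\ell_R(x)\,\psi_k(x)\,x^{-1-p}dx,$$
where $0\le\ell_R\le\max_i\lambda_i$ and $\ell_R=\lambda_j$ on $[1/R,R)$. Dominated convergence and (B.1) give $m_{jk}(\mu_0)\to0$ as $R\to\infty$.

*An exact solution.* By their asymptotics and analyticity, $1,\psi_1,\dots,\psi_\kappa$ are linearly independent on $[1,2]$. Choose bounded functions $\omega_k$ supported there with $\int\omega_k=0$ and $\int\psi_{k'}\omega_k=\delta_{kk'}$. Add to $\mu_0$ the signed density
$$\sum_{i,k}2b_{ik}\,s_i^{1+p}\,\omega_k(\alpha s_i),$$
which has total mass zero. The coefficient of $b_{ik}$ in $m_{jk'}$ is
$$(s_j/s_i)^{-p}\int_1^2\psi_{k'}(xs_j/s_i)\,\omega_k(x)\,dx.$$
For $i=j$ this equals $\delta_{kk'}$. For $i\ne j$ it tends to zero, because $x^{-p}\psi_{k'}(x)$ vanishes at both $0$ and $\infty$.

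The matrix of the linear system (B.2) thus tends to the identity, and its right side tends to zero. For large $R$ it has a solution $b=o(1)$. Where $x=\alpha s_i\in[1,2]$, the density of $\mu_0$ is $2c_0(\lambda_i/p)s_i^{1+p}x^{-1-p}$, so the corrected density remains positive.

We obtain a probability measure with full support on $[R,2R^{2N+1}]$ that satisfies (B.2). The averaging-set theorem, applied to the functions $\alpha\mapsto\psi_k(\alpha s_j)$, replaces it by an empirical measure. Taking $R$ large also gives $s_j<\varepsilon$. ∎

### B.2 Dynamics Near an Invariant Line

The following is an elementary case of center-manifold reduction.

**Lemma B.1.** *Let $X$ be a smooth vector field near the origin of $\mathbb R\times\mathbb R^k$. Suppose that*
$$X(y,0)=(-cy^{\rho-1}+O(|y|^\rho),\,0),\qquad dX(0)=\operatorname{diag}(0,-H),$$
*where $c>0$, $\rho\ge3$ is an integer, and $H$ is symmetric positive definite. For small $\delta$, the open set $\Omega=\{0<y<\delta,\ \|z\|<y^\rho\}$ is forward invariant. In it, $z(t)$ decays exponentially and $y(t)\sim(c(\rho-2)t)^{-1/(\rho-2)}$.*

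*Proof.* The second component of $X$ vanishes at $z=0$, so $\dot z=-Hz+O(\|z\|(|y|+\|z\|))$. For small $\delta$, there is thus $c'>0$, independent of $\delta$, such that in $\Omega$
$$\frac d{dt}\|z\|^2\le-2c'\|z\|^2,\qquad \dot y=-cy^{\rho-1}(1+O(y)).$$
So $y$ decreases and cannot reach zero in finite time. Since $\dot y/y=O(\delta^{\rho-2})$, the ratio $\|z\|^2/y^{2\rho}$ is nonincreasing. This proves invariance. Finally, $y\to0$ and $\frac d{dt}y^{2-\rho}\to c(\rho-2)$. ∎

### B.3 Proof of Theorem 4.2

*Step 1: choice of data.* Put $\zeta(x)=-x^{1-p}\chi'(x)$, so that
$$g_\lambda'(\bar s)=\bar s^{p-1}\big(\lambda-\tfrac12\beta^p\zeta(\beta\bar s)\big).$$
The function $\zeta$ is positive, tends to zero at infinity, and has negative derivative for large $x$. Fix $\beta$ so large that every equation $\zeta(x)=2\lambda_j\beta^{-p}$ has a solution in that range. This gives points $\bar s_j$ with $g'_{\lambda_j}(\bar s_j)=0$ and $g''_{\lambda_j}(\bar s_j)>0$.

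Next apply Lemma 4.1 with $\varepsilon<\frac12\min_j\bar s_j$. Step 2 imposes one more upper bound on $\varepsilon$, which does not depend on the $\alpha_i$. Fix $j$, put $A_\star=A(s_j,\bar s_j)$, and drop the index $j$.

*Step 2: the end-to-end Hessian.* The energy is analytic near the full-rank matrix $A_\star$. Use the orthonormal coordinates $b_{ik}=u_i^\top Ae_k$. The energy is unchanged when $(b_{01},b_{02})$ changes sign, since the loss does not depend on these coordinates. It is also unchanged when $(b_{02},b_{12},b_{21})$ changes sign, which swaps the classes $\pm$ and reflects $e_2$.

On the plane of matrices $A(\cdot,\cdot)$, the gradient is therefore tangent to that plane. The Hessian at $A_\star$ splits into blocks for $(b_{11},b_{22})$, $b_{01}$, $b_{02}$ and $(b_{12},b_{21})$. The first three are
$$\operatorname{diag}(0,g_\lambda''(\bar s)),\qquad \lambda s^{p-2},\qquad \lambda\bar s^{p-2}.$$

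For the last block, the sum and difference of the singular values of $\begin{pmatrix}s&b_{12}\\b_{21}&\bar s\end{pmatrix}$ are
$$\sqrt{(\bar s+s)^2+(b_{12}-b_{21})^2},\qquad \sqrt{(\bar s-s)^2+(b_{12}+b_{21})^2}.$$
Expanding shows that the penalty has Hessian $\begin{pmatrix}h_0&h_1\\h_1&h_0\end{pmatrix}$, where
$$h_0=\lambda\frac{\bar s^p-s^p}{\bar s^2-s^2}>0,\qquad h_1=-\lambda\frac{s^{p-1}\bar s-\bar s^{p-1}s}{\bar s^2-s^2}=O(s^{p-1}).$$

The loss is a sum of one function of each column of $A$, so it contributes a diagonal matrix $\operatorname{diag}(h_{12},h_{21})$. The entry $h_{12}>0$ depends only on $\beta$ and $\bar s$.

A class-$0$ sample has softmax vector $(1-2\sigma,\sigma,\sigma)$ for some $\sigma$. Under it, the entries of $u_2$ have variance $\sigma$, and those of $u_1$ have variance $3\sigma(1-2\sigma)\le3\sigma$. Using $f_\lambda''(s)=0$, we obtain
$$h_{21}\ge\tfrac13\,\partial_{b_{11}}^2\mathcal L=\tfrac13\lambda(1-p)s^{p-2}.$$
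Thus $h_1^2/(h_{12}h_{21})=O(s^p)$, with a constant independent of the $\alpha_i$. For small $\varepsilon$, the last block is positive definite for every $j$. Hence $\nabla^2\mathcal E_\lambda(A_\star)$ is positive semidefinite, with kernel $\mathbb R\,u_1e_1^\top$.

*Step 3: the end-to-end flow.* On the line $A(s+y,\bar s)$, the gradient is $f_\lambda'(s+y)\,u_1e_1^\top$. Lemma B.1 therefore applies to $-\nabla\mathcal E_\lambda$, with $z$ the orthogonal coordinates. Since $\partial_z\mathcal E_\lambda$ vanishes on the line,
$$\mathcal E_\lambda-\mathcal E_\lambda(A_\star)=c_jy^\rho(1+O(y))+\tfrac12\langle z,Hz\rangle+o(\|z\|^2).$$
For even $\rho$, this shows that $A_\star$ is a strict local minimizer.

*Step 4: the layerwise Hessian.* Let $W(y)$ be the normal form (2.1) with $U=(u_1\ u_2)$, $V=I$ and
$$\Sigma^{1/L}=\operatorname{diag}\big(s^{1/L}+y/\sqrt L,\ \bar s^{1/L}\big).$$
This is a line $W_\star+yv_0$ with $\|v_0\|=1$. Skew-symmetric matrices have zero diagonal, so $v_0$ is orthogonal to $T=T_{W_\star}$.

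By (A.5), the gradient of $F_\lambda$ on this line is parallel to $v_0$, and
$$F_\lambda(W(y))-F_\lambda(W_\star)=cy^\rho+O(|y|^{\rho+1})$$
for some $c>0$. In particular, $v_0$ lies in the kernel of the Hessian.

Suppose first that all widths equal two. The function $F_\lambda-\mathcal E_\lambda\circ\pi$ is nonnegative and vanishes at $W_\star$, and $A_\star$ is critical. Hence
$$\nabla^2F_\lambda(W_\star)\succeq d\pi^*\,\nabla^2\mathcal E_\lambda(A_\star)\,d\pi\succeq0.$$
A kernel vector $v$ must have $d\pi(v)\in\mathbb R\,u_1e_1^\top$. After subtracting a multiple of $v_0$, we have $d\pi(v)=0$. Then $Pv=0$, so $Bv=0$ by (3.2), and $v\in T$ by Lemma 3.2. Thus the Hessian is positive semidefinite with kernel $T\oplus\mathbb Rv_0$. Lemma 3.1 extends this conclusion to all larger widths.

*Step 5: the layerwise flow.* We remove the rotations by the slice decomposition of Krupa [13]. Choose a subspace $\mathfrak m$ of the Lie algebra of $\mathcal O$ that $\xi\mapsto\xi\cdot W_\star$ maps isomorphically onto $T$. For $W\in W_\star+T^\perp$ near $W_\star$, there is a unique smooth decomposition
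$$-\nabla F_\lambda(W)=X(W)+\xi(W)\cdot W,\qquad X(W)\in T^\perp,\quad \xi(W)\in\mathfrak m.$$
We have $dX(W_\star)=-\nabla^2F_\lambda(W_\star)|_{T^\perp}$, and $X=-\nabla F_\lambda$ on the line $W(y)$. So Lemma B.1 applies to $X$ and gives a set $\Omega$ in the slice.

Let $\tilde W(t)$ be a trajectory of $X$ in $\Omega$, and solve $\dot Q=Q\,\xi(\tilde W)$ in $\mathcal O$. By equivariance, $Q(t)\cdot\tilde W(t)$ is a layerwise trajectory. It has the same product, objective value and gradient norm as $\tilde W(t)$. The map $(\xi,W)\mapsto e^\xi\cdot W$, defined on the product of $\mathfrak m$ and the slice, is a local diffeomorphism near $(0,W_\star)$. So $\mathcal O\cdot\Omega$ is an open set of initializations.

*Step 6: the clocks.* For both flows, $y(t)=\Theta(t^{-1/(\rho-2)})$ and $z(t)$ is exponentially small. Hence $\Delta=\Theta(y^\rho)$ and the gradient norm is $\Theta(y^{\rho-1})$. This proves part 2. For small $\delta$, every matrix arising from $\Omega$ classifies the data correctly, which proves part 1.

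The stable rank and the Schatten sum are smooth near $A_\star$. On the plane $A(s,\bar s)$ they equal $1+s^2/\bar s^2$ and $s^p+\bar s^p$, and both have positive derivative in $s$.

The decision regions of $A(s,\bar s)$ are separated by three rays, at angles $\pi$ and $\pm\arctan(\sqrt3\,s/\bar s)$. These angles depend smoothly on $A$ near $A_\star$, and the last two have nonzero derivative in $s$. Near $A_\star$, the disagreement probability is the sum of the absolute changes of the three angles, divided by $2\pi$.

Since $\|z\|<y^\rho$ in $\Omega$, all three gaps lie between positive multiples of $y$ at all times. This proves part 3. ∎
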